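# Exact Conditions for Consistent Selection from an Arbitrary Class of Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Summary.** A linear regression model is to be chosen from a class of candidates by penalized least squares. All candidates may be wrong, and their dimensions may grow with the sample size. Droge (2003) gave sufficient conditions for consistency in terms of the numbers of models and variables. For diverging penalties that do not mask the signal, we replace them by conditions that are necessary and sufficient for consistency under all designs, whatever the class of candidates. This is done for errors with finite variance, with a finite Lorentz moment, and with tails ranging from log-normal to sub-Gaussian. The main tool is an inequality comparing an arbitrary design with a sequence model, proved by counting dimensions in a space of polynomials. It also weakens the conditions for asymptotic optimality, and the consistency results carry over to criteria with estimated variance.

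*AMS subject classifications:* Primary 62J05; secondary 60E15.

*Key words:* Model selection, consistency, asymptotic optimality, heavy tails, comparison inequality.

## 1 Introduction

Consider responses
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
at nonrandom design points, with independent errors of mean zero and variance $\sigma^2>0$. Write $\mu=(f(x_1),\dots,f(x_n))^T$. The available regressors are the columns $g_1,\dots,g_{p_n}$ of a matrix $G$ of rank $p_n\le n$. Both $G$ and $\mu$ may depend on $n$.

A model is a subset $m$ of $m_1=\{1,\dots,p_n\}$. Let $P_m$ project onto $V_m=\operatorname{span}\{g_j:j\in m\}$, and let $P=P_{m_1}$. The residual sum of squares, loss and risk of $m$ are
$$RSS(m)=\tfrac1n\|y-P_my\|^2,\qquad L_n(m)=\tfrac1n\|\mu-P_my\|^2,\qquad R_n(m)=EL_n(m).$$
Given a class $M_n$ of candidates and a penalty $h_n>0$, the *canonical procedure* $\hat m$ minimizes
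$$C_n(m)=RSS(m)+h_n\sigma^2|m|/n,\qquad m\in M_n.\tag{1.2}$$

The *pseudo-true* model $m_0$ is the smallest $m$ with $P_m\mu=P\mu$. We suppose that $m_0,m_1\in M_n$ and put
$$M_0=\{m\in M_n:m\supseteq m_0\},\quad \delta_n=\tfrac1n\|\mu-P\mu\|^2,\quad \delta_n^*=\min_{m\in M_n\setminus M_0}\tfrac1n\|(P-P_m)\mu\|^2 .$$
The procedure is *$M_0$-consistent* if $\Pr(\hat m\in M_0)\to1$, and *$m_0$-consistent* if $\Pr(\hat m=m_0)\to1$.

Droge (2003, Theorems 2.1 and 2.2) proved $M_0$-consistency under
$$\max\{|M_n\setminus M_0|,\ p_nh_n,\ p_n\}=o(n\delta_n^*),\tag{1.3}$$
and $m_0$-consistency if in addition
$$\min\{|M_0|,\ p_n-|m_0|\}=o(h_n).\tag{1.4}$$
For nested candidates and eight error moments he replaced (1.4) by $h_n\to\infty$. Conditions (1.3) and (1.4) describe the class by counts, which ignore how the candidates overlap. They leave open which feature of $M_n$ actually decides consistency.

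We identify that feature. Give the variables independent random weights, and maximize over the candidates the total weight of the superfluous variables, relative to what the criterion charges for the model. For several classes of error distributions, the expectation of this maximum decides exactly whether $\hat m$ is consistent for all designs. Under finite variance alone it reduces to an explicit harmonic sum.

Section 2 contains the comparison inequality, the main result (Theorem 2.2), a theorem on asymptotic optimality, and examples. Section 3 removes the assumption that $\sigma^2$ is known. Earlier work is discussed in Section 4, and the proofs are in the Appendix.

## 2 Asymptotic properties of canonical procedures

### 2.1 Notions and a comparison inequality

A *weighted system* is a finite family of sets $a\subseteq\{1,\dots,p\}$, with repetitions allowed, together with numbers $w(a)>0$. For $x\in\mathbb R^p$ and $\varepsilon\in\mathbb R^n$ let $x(a)=\sum_{j\in a}x_j$ and
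$$\|x\|_w=\max_a\frac{\sum_{j\in a}|x_j|}{w(a)},\qquad S(\varepsilon)=\max_a\frac{\|P_a\varepsilon\|^2}{w(a)},\qquad w_j=\min_{a\ni j}w(a).$$
Empty minima are $\infty$ and empty maxima are $0$. In this subsection $G$ is any $n\times p$ matrix, of any rank.

If the columns of $G$ are distinct coordinate vectors, then $S(\varepsilon)=\|(\varepsilon_j^2)\|_w$. The next theorem bounds $S$ by an expression of this form for every design. We call $\nu$ a *geometric vector with parameter $q$* if its coordinates are independent and integer-valued with $\Pr(\nu_j\ge k)=q^k$, $k\ge0$.

**Theorem 2.1** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_i|\le1$ and $E|\xi_i|\le q\le1/2$. Let $\nu$ be a geometric vector with parameter $q$. For every $G$, every weighted system and all constants $c_a\ge0$,*
$$E\max_a\frac{\|P_a\xi\|^2+c_a}{w(a)}\ \le\ E\max_a\frac{4\nu(a)+c_a}{w(a)} .\tag{2.1}$$

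The right side involves neither $G$ nor $n$. For unbounded errors we need two kinds of indices.

First, let $I^q$ have independent Bernoulli($q$) coordinates. For $r\ge2$ define
$$\kappa_r=\sup_{0<q\le1}q^{-2/r}E\|I^q\|_w .\tag{2.2}$$
We have $E\|I^q\|_w\le q\sum_j1/w_j$, with equality to first order as $q\to0$. Hence
$$\kappa_2=\sum_j1/w_j .\tag{2.3}$$
For $r>2$ the index $\kappa_r$ goes with the Lorentz moment
$$\|X\|_{r,1}=\int_0^\infty\Pr(|X|>x)^{1/r}\,dx .$$
This dominates $(E|X|^r)^{1/r}$ and is finite if $E|X|^s<\infty$ for some $s>r$.

Second, a *tail scale* is either $H(x)=x$ or a continuous increasing function $H:[1,\infty)\to[1,\infty)$ such that, for some $c>0$, $A\ge1$ and $0<\beta<1$,
$$H(2x)\ge H(x)+c,\qquad H(sx)\le As^\beta H(x)\qquad(s,x\ge1).\tag{2.4}$$
Let $Y_j\ge1$ be independent with $\Pr(Y_j>x)=e^{-H(x)}$ for $x\ge1$, and put
$$K_H=E\|Y\|_w .\tag{2.5}$$
The scale is *fast* if $\sum_{t\ge0}\exp\{H(2^t)-H(2^{t+1})\}<\infty$. Examples are $H(x)=x^{\alpha/2}$ with $0<\alpha\le2$ (sub-Weibull and sub-Gaussian errors) and $H(x)=1+c\ln^2(ex)$ (log-normal tails).

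For $r>2$ the scale $H(x)=1+\frac r2\ln x$ corresponds to $r$th moments and is not fast. We write $K_{(r)}$ for its index. Here $q^{-2/r}I^q_j$ is stochastically smaller than $eY_j$, so that $\kappa_r\le eK_{(r)}$.

**Proposition 2.1** *The following bounds hold for every $G$ and every weighted system.*

*(i) If the $\varepsilon_i$ are centred and uncorrelated with variance $\sigma^2$, then $ES(\varepsilon)\le\sigma^2\kappa_2$.*

*(ii) If they are i.i.d. and centred, and $r>2$, then $ES(\varepsilon)\le C_r\|\varepsilon_1\|_{r,1}^2\,\kappa_r$.*

*(iii) If they are i.i.d. and centred, and $E[e^{H(\varepsilon_1^2/b)};\,\varepsilon_1^2>b]\le1$ for a tail scale $H$ and some $b>0$, then $ES(\varepsilon)\le C_H\,b\,K_H$. In particular, $ES(\varepsilon)\le C_r(E|\varepsilon_1|^r)^{2/r}K_{(r)}$.*

### 2.2 Consistency

Fix sequences $p_n\le n$, $M_n$, $m_0$, $h_n$ and $\gamma_n>0$. A sequence of pairs $(G,\mu)$ is *admissible* if its pseudo-true model is $m_0$ and $n\delta_n^*\ge\gamma_n\sigma^2$. In this subsection all indices refer to the system
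$$a=m\setminus m_0,\qquad w(m)=h_n|m\setminus m_0|+\gamma_n1\{m\notin M_0\},\qquad m\in M_n\setminus\{m_0\}.\tag{2.6}$$
They depend on $n$, but not on $G$ or $\mu$. We start with a bound for finite samples.

**Proposition 2.2** *Let $(G,\mu)$ be admissible and $\theta=(1-h_n|m_0|/\gamma_n)/2>0$. Even if the errors are only uncorrelated,*
$$\Pr(\hat m\ne m_0)\le\theta^{-2}\big(|m_0|/\gamma_n+\kappa_2\big),\qquad \Pr(\hat m\notin M_0)\le\theta^{-2}p_n/\gamma_n .$$

This already contains both of Droge's theorems, since (2.3) gives
$$\kappa_2\le p_n/\gamma_n+\min\{|M_0|,\ p_n-|m_0|\}/h_n .$$
It also shows that in (1.3) the term $|M_n\setminus M_0|$, which may be exponential in $p_n$, can be deleted, and $p_nh_n$ can be replaced by $|m_0|h_n$.

For the main result we assume
$$h_n\to\infty,\qquad \limsup_{n\to\infty}h_n|m_0|/\gamma_n<1,\tag{2.7}$$
and that the errors are i.i.d. with a law that does not depend on $n$. Let $\mathcal E$ be a set of laws with mean zero and variance $\sigma^2$. We say that $\hat m$ is *consistent over $\mathcal E$* if it is $m_0$-consistent for every law in $\mathcal E$ and every admissible sequence.

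**Theorem 2.2** *Let the classes $M_n$ be arbitrary, and assume (2.7).*

*(i) The procedure $\hat m$ is consistent over all laws with mean zero and variance $\sigma^2$ if and only if $\kappa_2=O(1)$.*

*(ii) Let $r>2$. It is consistent over the laws with $\|\varepsilon_1\|_{r,1}<\infty$ if and only if $\kappa_r=O(1)$.*

*(iii) Let $H$ be a fast tail scale. Consider the laws for which, with some $b>0$, $\Pr(\varepsilon_1^2>bx)\le e^{-H(x)}$ for all $x\ge1$. The procedure is consistent over these laws if and only if $K_H\to0$.*

*(iv) Let $r>2$. For consistency over the laws with $E|\varepsilon_1|^r<\infty$, the condition $K_{(r)}=O(1)$ is sufficient and $\kappa_r=O(1)$ is necessary.*

**Remarks.** 1. Unless $m_0=m_1$, assumption (2.7) with $\gamma_n=n\delta_n^*/\sigma^2$ follows from (1.3) and (1.4). Its constant $1$ is best possible. If $\emptyset\in M_n$, $h_n\to\infty$ and $\limsup h_n|m_0|/\gamma_n>1$, then for some admissible sequence $\hat m$ is inconsistent under every error law. This is shown in the proof.

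2. The sufficiency statements use neither full rank nor $p_n\le n$. It is enough that $m_0$ be a candidate with $P_{m_0}\mu=P\mu$ and $n\delta_n^*\ge\gamma_n\sigma^2$.

3. Part (iv) is not an equivalence, and we do not have an exact condition for ordinary $r$th moments that covers every class. Its two conditions coincide for the first three classes in Subsection 2.4.

### 2.3 Asymptotic optimality

A procedure is *asymptotically optimal* if $L_n(\hat m)/\min_{M_n}L_n$ and $R_n(\hat m)/\min_{M_n}R_n$ both tend to one in probability. In this subsection the indices refer to the system $M_n$ with weights $w(m)=nR_n(m)/\sigma^2$.

**Theorem 2.3** *Let the errors be i.i.d. with a fixed law. Suppose that*
$$\sum_{m\in M_n}e^{-cw(m)}\to0\ \text{ for every }c>0,\qquad \max_{m\in M_n}\frac{|h_n-2|\,|m|}{w(m)}\to0 .\tag{2.8}$$
*Then $\hat m$ is asymptotically optimal in each of the following cases, where $r>2$:*

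*(a) $\kappa_2=O(1)$;*

*(b) $\|\varepsilon_1\|_{r,1}<\infty$ and $\kappa_r=O(1)$;*

*(c) $E|\varepsilon_1|^r<\infty$ and $K_{(r)}=O(1)$.*

*If $\sum_mw(m)^{-s}\to0$ for some $s>0$, then the first part of (2.8) holds and $K_{(2s+2)}=O(1)$.*

The first part of (2.8) is Shibata's (1981) condition for normal errors. Thus a bounded index is all that has to be added for heavy tails. Li (1987) and Droge (2003, Theorem 2.4) assume $\sum_mw(m)^{-s}\to0$ for an integer $s\ge1$, together with $4s$ moments. Their result is contained in case (c), where $2s+2$ moments suffice.

### 2.4 Illustration for some classes of candidates

Suppose that $m\cup m_0\in M_n$ whenever $m\in M_n$. Then only the members of $M_0$ matter in (2.6). Each index equals $h_n^{-1}$ times the corresponding index of the sets $a=m\setminus m_0$ with weights $|a|$.

Table 2.1 gives the order of the latter, with $d=p_n-|m_0|\ge2$ and constants depending only on $r$ or $\alpha$. Under (2.7), consistency holds exactly when the entry is $O(h_n)$ in the first two columns of entries, and $o(h_n)$ in the last.

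Table 2.1: *Critical order of the penalty*

| Sets $m\setminus m_0$ | Finite variance | $\Vert\varepsilon_1\Vert_{r,1}<\infty$ | $H(x)=x^{\alpha/2}$ |
|---|---|---|---|
| nested, one of each size | $\ln d$ | $1$ | $1$ |
| all unions of $d/k$ disjoint blocks of size $k$ | $d/k$ | $1+d^{2/r}/k$ | $1+(\ln d)^{2/\alpha}/k$ |
| all sets of size at least $k$ | $d/k$ | $(d/k)^{2/r}$ | $(\ln(ed/k))^{2/\alpha}$ |
| subtrees of a complete binary tree containing its root | $d/\ln d$ | $d^{2/r}/\ln d$ | $(\ln d)^{2/\alpha-1}$ |

In the first three rows $K_{(r)}$ has the same order as $\kappa_r$. The middle entries are then exact for ordinary $r$th moments too. The case $k=1$ is all-subset selection.

For nested models, any $h_n\to\infty$ works as soon as some moment of order greater than two is finite, in place of Droge's eight. With only a finite variance this is false, and $\ln d$ is the smallest possible order. So, under (2.7), the BIC penalty $\ln n$ always suffices. The penalty $2\ln\ln n$ of Hannan and Quinn (1979) fails for some design and some error law when $d$ grows like a power of $n$.

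The second and third rows have the same $w_j$, and hence the same threshold under finite variance. Under lighter tails their thresholds differ, because candidates in the third class can collect many large errors at once.

## 3 Application to criteria with estimated variance

Let $\lambda_n\ge1$ and $\hat\sigma^2=nRSS(m_1)/(n-p_n)$. We consider
$$GC_p(m)=RSS(m)+\lambda_n\hat\sigma^2|m|/n,\qquad GIC(m)=\ln RSS(m)+\lambda_n|m|/n .$$
For $GC_p$ assume $n-p_n\to\infty$, and for GIC assume $\lambda_np_n=o(n)$. Model bias inflates the variance estimates, so the effective penalties are, respectively,
$$h_n=\lambda_n\Big(1+\frac{n\delta_n}{(n-p_n)\sigma^2}\Big),\qquad h_n=\lambda_n\Big(1+\frac{\delta_n}{\sigma^2}\Big).\tag{3.1}$$

**Corollary 3.1** *With $h_n$ from (3.1), the sufficiency statements of Theorem 2.2 hold for the minimizers of $GC_p$ and GIC. If only admissible sequences with $\delta_n=0$ are considered, so that $h_n=\lambda_n$, the necessity statements hold as well.*

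Unlike Theorem 3.3 of Droge (2003), this does not require $\delta_n$ to be bounded. Unlike his Theorem 3.4, it does not require fourth or eighth moments.

## 4 Some related work

Nishii (1984) established consistency of GIC in fixed dimension. Zheng and Loh (1995) allowed a growing number of ordered regressors under sub-Gaussian errors. Shao (1997) treated general classes by summing moment bounds over the candidates. The framework used here, with a pseudo-true model depending on $n$, is that of Droge (2003).

Kim, Kwon and Choi (2012) showed that the sufficient penalty in high dimensions depends on the error tails. With $2k$ moments and eigenvalue conditions on the design, their penalty must grow faster than $p_n^{1/k}$. This order reappears in the all-subset case of Table 2.1. The other rows show how much smaller the penalty can be for structured classes.

Zhang, Liu and Yang (2026) is the closest work on general classes and correlated designs. For sub-Weibull errors they add to the penalty a multiple of a code length raised to the power $2/\alpha$, which for all subsets is $(|m|\ln p_n)^{2/\alpha}$. Their conditions are sufficient ones. They bound the bias model by model, so their signal assumptions are not directly comparable with (2.7). Theorem 2.2(iii) determines, for each class, exactly which penalties linear in $|m|$ work.

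Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) study best subset selection for a given design, with known sparsity and light tails. Our necessity statements concern the worst admissible design, and a particular design may allow a smaller penalty. We know of no earlier necessary and sufficient condition for arbitrary classes under non-normal errors.

Baraud (2000) proved oracle inequalities under moment conditions. His deviation bound for quadratic forms already exhibits the moment order $2s+2$ that appears in Theorem 2.3. What is new there is the replacement of a polynomial sum over models by (2.8) and a bounded index.

Several ingredients of the proofs come from elsewhere. Barvinok and Samorodnitsky (2007) studied expected maximal random weights of set systems and related them, for weights with exponential tails, to the logarithm of the number of sets. The inner product used for Theorem 2.1 is that of the Bargmann (1961) space, and the geometric mixture in the proof is the thermal state of quantum optics. Arias-de-Reyna (1998) used the corresponding norm to compare products of arbitrary linear forms with products of orthogonal ones. The layer decomposition behind Proposition 2.1(ii) is familiar from multiplier inequalities; see Han and Wellner (2019).

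## Appendix: Proofs

We take $\sigma=1$ in the regression model. Unless stated otherwise, constants $C,c$ depend only on $r$ or $H$. Both $\|\cdot\|_w$ and $\sqrt{S(\cdot)}$ are seminorms, and
$$\|P_a\varepsilon\|^2=\sup_u\big(2\varepsilon^TG_au-\|G_au\|^2\big),\tag{A1}$$
where $G_a$ consists of the columns in $a$. Coordinate vectors are denoted by $e_i$.

We use three facts from Ledoux and Talagrand (1991, Lemma 6.3, Propositions 2.3 and 6.8).

- *Symmetrization.* For independent centred $\varepsilon_i$ and independent random signs $s_i$, $ES(\varepsilon)\le4ES((s_i\varepsilon_i))$.
- *Lévy's inequality.* For independent symmetric $\varepsilon_i$, $\Pr(\max_iS(\varepsilon_ie_i)>t)\le2\Pr(S(\varepsilon)>t)$.
- *Hoffmann-Jørgensen's inequality.* For independent integrable $X_j\ge0$,
$$E\|X\|_w\le8E\max_j(X_j/w_j)+8t\qquad\text{if }\Pr(\|X\|_w>t)\le1/8 .\tag{A2}$$

**Proof of Theorem 2.1.** *Reductions.* Append to $G$ the rows of $\eta$ times the $p\times p$ identity matrix, and give the new rows error zero. By (A1), the new values of $\|P_a\xi\|^2$ increase to the old ones as $\eta\downarrow0$. We may therefore assume that the columns are linearly independent, and extend them to a basis $g_1,\dots,g_n$ of $\mathbb R^n$.

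For convex $\phi$ and $|x|\le1$ we have $\phi(x)\le(1-|x|)\phi(0)+x_+\phi(1)+x_-\phi(-1)$. Also $E(\xi_i)_+=E(\xi_i)_-\le q/2\le q(1-q)$. Hence
$$E\phi(\xi_i)\le\phi(0)+q(1-q)\{\phi(1)+\phi(-1)-2\phi(0)\}.$$
The maximum on the left of (2.1) is convex in $\xi$. Replacing one coordinate at a time, we may assume that $\xi_i$ takes each of the values $\pm1$ with probability $q(1-q)$, and is $0$ otherwise.

*A common majorant.* Equip the real polynomials in $z=(z_1,\dots,z_n)$ with the inner product $\langle F,\tilde F\rangle=(F(\partial)\tilde F)(0)$. It is invariant under orthogonal changes of variables, and the monomials $z^k/\sqrt{k!}$, $k\in\mathbb N_0^n$, are orthonormal. The derivative $\partial_v$ in direction $v$ is adjoint to multiplication by $v^Tz$. Let $\mathcal P_\ell$ be the finite-dimensional space of homogeneous polynomials of degree $\ell$.

For an orthonormal basis $v_1,\dots,v_{|a|}$ of $V_a$ define
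$$N_a=\sum_s(v_s^Tz)\,\partial_{v_s},\qquad T_a=(4N_a+c_a)/w(a).$$
These operators are nonnegative and symmetric, and they preserve each $\mathcal P_\ell$. In orthonormal coordinates beginning with the $v_s$, the operator $N_a$ multiplies a monomial by its degree in the first $|a|$ coordinates. Its eigenvectors with eigenvalue at least $l$ therefore span the ideal generated by the products of $l$ linear forms $v^Tz$ with $v\in V_a$.

This description of the ideal does not involve the inner product. The polynomials
$$\psi_k=\prod_{j=1}^n(g_j^Tz)^{k_j},\qquad k\in\mathbb N_0^n,$$
form a basis, in general not an orthogonal one, and the ideal is spanned by those $\psi_k$ with $k(a)\ge l$. The same basis serves every $a$.

Put $t(k)=\max_a(4k(a)+c_a)/w(a)$. On each $\mathcal P_\ell$ let $\Pi_x$ be the orthogonal projection onto $\operatorname{span}\{\psi_k:|k|=\ell,\ t(k)>x\}$, and let $T=\int_0^\infty\Pi_x\,dx$. The range of $\Pi_x$ contains every eigenvector of every $T_a$ in $\mathcal P_\ell$ with eigenvalue greater than $x$. Its dimension is $\#\{k:|k|=\ell,\ t(k)>x\}$. Integrating over $x$ gives
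$$\langle T_aF,F\rangle\le\langle TF,F\rangle\ \text{ for all }a,F,\qquad \operatorname{tr}(T|_{\mathcal P_\ell})=\sum_{|k|=\ell}t(k).\tag{A3}$$

*A random polynomial.* Choose independent pairs $(\xi_i,F_i)$ as follows.

- With probability $q(1-q)$ each, $\xi_i=\pm1$ and $F_i=(1\pm z_i)/\sqrt2$.
- With probability $(1-q)^2$, $\xi_i=0$ and $F_i=1$.
- With probability $(1-q)q^l$ for each $l\ge2$, $\xi_i=0$ and $F_i=z_i^l/\sqrt{l!}$.

The probabilities add up to one. The product $F=\prod_iF_i$ has norm one, and $\langle\partial_{e_i}F,F\rangle=\xi_i/2$. By the Cauchy–Schwarz inequality,
$$\langle N_aF,F\rangle=\sum_s\|\partial_{v_s}F\|^2\ge\sum_s\langle\partial_{v_s}F,F\rangle^2=\tfrac14\|P_a\xi\|^2 .$$
By (A3), the left side of (2.1) is thus at most $E\langle TF,F\rangle$.

In the orthonormal monomial basis, the coefficients of $F_i$ have a diagonal matrix of second moments, with entries $(1-q)q^l$, $l\ge0$. The corresponding matrix for $F$ is therefore $(1-q)^nq^\ell$ times the identity on $\mathcal P_\ell$. Consequently
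$$E\langle TF,F\rangle=\sum_\ell(1-q)^nq^\ell\operatorname{tr}(T|_{\mathcal P_\ell})=\sum_k(1-q)^nq^{|k|}\,t(k).$$
This is the right side of (2.1). □

**Proof of Proposition 2.1.** (i) Number the columns so that $w_1\le w_2\le\dots$. Let $u_j$ be their Gram–Schmidt vectors, with $u_j=0$ for a dependent column. Each $V_a$ lies in the span of the $u_j$ with $w_j\le w(a)$. Hence $S(\varepsilon)\le\sum_j(u_j^T\varepsilon)^2/w_j$, and we take expectations.

(ii) A geometric vector with parameter $q$ is the sum over $k\ge1$ of the Bernoulli($q^k$) vectors $(1\{\nu_j\ge k\})_j$. Thus
$$E\|\nu\|_w\le\sum_{k\ge1}E\|I^{q^k}\|_w\le\kappa_r\sum_{k\ge1}q^{2k/r}.\tag{A4}$$
By symmetrization we may take the errors symmetric. Write $\varepsilon=\int_0^\infty\xi^x\,dx$ with $\xi_i^x=\operatorname{sign}(\varepsilon_i)1\{|\varepsilon_i|>x\}$. Apply Theorem 2.1 to $\xi^x/2$ with $q=\Pr(|\varepsilon_1|>x)/2$. With (A4) this gives
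$$ES(\xi^x)\le C\kappa_r\Pr(|\varepsilon_1|>x)^{2/r}.$$
Minkowski's integral inequality for $(ES(\cdot))^{1/2}$ proves the claim.

(iii) We may take $b=1$ and the errors symmetric. For $t\ge0$ put $q_t=e^{-H(2^t)}\le1/e$. Let $\nu^t$ be independent geometric vectors with parameters $q_t$, and let $Z=\sum_t2^t\nu^t$.

The vector $(\varepsilon_i1\{\varepsilon_i^2\le1\})$, multiplied by $q_0$, falls under Theorem 2.1. Its value of $ES$ is therefore at most $CE\|Z\|_w$.

For the remainder $\tilde\varepsilon_i=\varepsilon_i1\{\varepsilon_i^2>1\}$ put
$$\pi_t=\Pr(2^t<\varepsilon_1^2\le2^{t+1})/q_t .$$
The hypothesis gives $\sum_t\pi_t\le1$, so $\tilde\varepsilon$ can be generated as follows. Each row independently receives label $t$ with probability $\pi_t$, or else no label. With probability $q_t$, a row labelled $t$ gets an error drawn from the law of $\varepsilon_1$ given $2^t<\varepsilon_1^2\le2^{t+1}$. All other errors are zero.

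Condition on the labels. Let $\tilde\varepsilon^t$ and $P_a^t$ be the error vector and the projection belonging to the rows labelled $t$. Maximizing (A1) separately on each group of rows gives
$$\|P_a\tilde\varepsilon\|^2\le\sum_t\|P_a^t\tilde\varepsilon^t\|^2 .$$
The finitely many nonempty groups are independent, and $2^{-(t+1)/2}\tilde\varepsilon^t$ satisfies the assumptions of Theorem 2.1 with $q=q_t$. Apply that theorem to one group at a time, conditionally on the other summands, which after rescaling serve as the constants $c_a$. This yields $ES(\tilde\varepsilon)\le8E\|Z\|_w$.

It remains to show that $Z_1$ is stochastically smaller than $CY_1$. If $H(x)=x$, this follows from $Ee^{Z_1/2}\le\prod_t(1-e^{-2^{t-1}})^{-1}<\infty$.

Otherwise fix $k\ge0$ and put $l_s=\lceil A2^{\beta s}\rceil+s$. By (2.4),
$$\Pr(\nu_1^{k-s}\ge l_s)\le e^{-s}q_k\quad(0\le s\le k),\qquad \sum_{t>k}\Pr(\nu_1^t>0)\le Cq_k .$$
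Since $\sum_s2^{-s}l_s<\infty$, we get $\Pr(Z_1>C2^k)\le Cq_k$. As $q_{k+j}\le e^{-cj}q_k$, a larger $C$ gives $\Pr(Z_1>Cx)\le e^{-H(x)}$ for all $x\ge1$, as required.

The statement on $r$th moments is the case $b=e(E|\varepsilon_1|^r)^{2/r}$. □

**Proof of Proposition 2.2.** The matrix $Q_m=P_{m\cup m_0}-P_{m_0}$ projects onto the span of the columns of $(I-P_{m_0})G$ indexed by $m\setminus m_0$. Hence Theorem 2.1 and Proposition 2.1 apply to
$$S=S(\varepsilon)=\max_{m\ne m_0}\|Q_m\varepsilon\|^2/w(m).$$
Since $Q_m\mu=0$, the difference $D(m)=n\{C_n(m)-C_n(m_0)\}$ equals
$$D(m)=\|(P_{m\cup m_0}-P_m)y\|^2-\|Q_m\varepsilon\|^2+h_n(|m|-|m_0|).\tag{A5}$$
For $m\in M_0\setminus\{m_0\}$ this is at least $w(m)(1-S)$.

For $m\notin M_0$ write $(P_{m\cup m_0}-P_m)y=u+v$ with $u=(P-P_m)\mu$. Then $\|u\|^2\ge\gamma_n$ and $\|v\|^2\le\|P_{m_0}\varepsilon\|^2+\|Q_m\varepsilon\|^2$. Use $\|u+v\|^2\ge(1-\theta)\|u\|^2-(\theta^{-1}-1)\|v\|^2$ and $h_n|m_0|=(1-2\theta)\gamma_n$. In both cases we obtain
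$$D(m)\ge w(m)\Big\{\theta-\theta^{-1}\big(\|P_{m_0}\varepsilon\|^2/\gamma_n+S\big)\Big\}.\tag{A6}$$
Markov's inequality and Proposition 2.1(i) give the first bound. For the second, restrict the system to $M_n\setminus M_0$, where $\kappa_2\le(p_n-|m_0|)/\gamma_n$. □

**Proof of Theorem 2.2.** By (2.7), $\theta$ stays away from zero and $|m_0|=o(\gamma_n)$.

*Sufficiency.* By (A6) it is enough to show that $ES\to0$.

In case (iii),
$$E[e^{H(\varepsilon_1^2/(4b))};\ \varepsilon_1^2>4b]\le\sum_{t\ge0}e^{H(2^{t+1})-H(2^{t+2})}<\infty .$$
By dominated convergence, the hypothesis of Proposition 2.1(iii) holds with a sufficiently large constant in place of $b$. So $ES=O(K_H)\to0$.

In the other cases take $r=2$ for (i), and note that $\kappa_r=O(1)$ in all three. Split
$$\varepsilon=\varepsilon'+\varepsilon'',\qquad \varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le L\}-E\varepsilon_i1\{|\varepsilon_i|\le L\}.\tag{A7}$$
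The relevant norm of $\varepsilon_1''$ (in $L_2$, $L_{r,1}$ or $L_r$) tends to zero as $L\to\infty$. By Proposition 2.1, so does $\limsup_nES(\varepsilon'')$.

For fixed $L$ apply Theorem 2.1 to $\varepsilon'/(4L)$ with $q=1/2$. Since $\|I^q\|_w\le1/h_n$ for all $q$, (A4) and dominated convergence give
$$ES(\varepsilon')\le64L^2\sum_{k\ge1}\min\{h_n^{-1},\ \kappa_r2^{-2k/r}\}\to0 .$$
Hence $ES\to0$.

*Unfavourable sequences.* Identify the first $p_n$ rows with $m_1$. Take $\mu$ supported on the rows $m_0$ with $\|\mu\|^2=(1+n^{-1})\gamma_n$, or $\mu=0$ if $m_0$ is empty. Choose a basis $(v_j)_{j\in m_0}$ of $\mathbb R^{m_0}$ consisting of unit vectors so close to $\mu/\|\mu\|$ that $(v_j^T\mu)^2\ge\gamma_n$. Let $(g_j)_{j\in m_0}$ be the dual basis. Let the other columns form any basis of $\mathbb R^{m_1\setminus m_0}$.

Then $\mu=\sum_{j\in m_0}(v_j^T\mu)g_j$, and $v_j\perp V_m$ whenever $j\in m_0\setminus m$. So the sequence is admissible, and $\delta_n=0$.

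The first term of (A5) vanishes for $m\in M_0$. For other $m$ it is at most $\|P_{m_0}y\|^2$, which is below $2\gamma_n$ with probability tending to one. On that event $D(m)\le2w(m)-\|Q_m\varepsilon\|^2$ for all $m\ne m_0$. Therefore consistency implies
$$\Pr(S>2)\to0 .\tag{A8}$$

The same construction proves Remark 1. If $\emptyset\in M_n$ and $m_0\ne\emptyset$, then
$$\Pr(\hat m=m_0)\le\Pr(\|P_{m_0}y\|^2\ge h_n|m_0|)\le\frac{(1+n^{-1})\gamma_n}{h_n|m_0|}+\frac1{h_n}.$$

*Unfavourable laws.* Suppose that $z_n>0$ and $q_n\in(0,1]$ satisfy $z_nq_n^{1/r}\to0$ along a subsequence, where $r\ge2$. Thin the subsequence so that $\sum_nz_nq_n^{1/r}\le1$, and put $X=\sup_nz_n1\{U\le q_n\}$ with $U$ uniform on $(0,1)$. Then $\|X\|_{r,1}\le1$, and so $EX^2\le1$. Add a nonnegative constant to make the second moment one, and attach a random sign. We obtain a fixed symmetric law with unit variance such that
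$$\|\varepsilon_1\|_{r,1}<\infty,\qquad \Pr(|\varepsilon_1|\ge z_n)\ge q_n\ \text{ along the thinned subsequence.}\tag{A9}$$

*Necessity in (i).* Let $\kappa_2\to\infty$ along a subsequence, and take $n$ so large that $h_n\ge1$ and $\kappa_2>2$. Number the $d=p_n-|m_0|$ variables outside $m_0$ by increasing $w_j$. Let $J$ be the largest index with $\sum_{j\le J}1/w_j\le\kappa_2/2$. This sum is at least $\kappa_2/2-1$, and the remaining terms show that $d/w_J\ge\kappa_2/2$. With $n_j=\lfloor w_J/w_j\rfloor$ and $N=\sum_{j\le J}n_j$ we therefore have
$$w_J(\kappa_2-2)/4\le N\le d .$$

For $j\le J$ let $g_j$ be the indicator of a block of $n_j$ rows in $m_1\setminus m_0$, the blocks being disjoint. Complete these vectors to a basis of $\mathbb R^{m_1\setminus m_0}$. For a row $i$ in block $j$ we have $S(e_i)\ge1/(n_jw_j)\ge1/w_J$.

Use (A9) with $r=2$, $z_n^2=4w_J$ and $q_n=1/N$. Lévy's inequality gives $\Pr(S>2)\ge(1-e^{-1})/2$ along a subsequence, contradicting (A8).

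*Necessity in (ii) and (iv).* Take $g_j=e_j$ for $j\notin m_0$, so that $S=\|(\varepsilon_j^2)\|_w$. We first show that, for $x>0$,
$$\Pr(\|I^q\|_w>xq^{2/r})\le1/8\ \text{ for all }q\in(0,1]\quad\Longrightarrow\quad\kappa_r\le Cx.\tag{A10}$$

Fix $q$ and $u\ge1$. Let $n_u$ count the $j$ with $1/w_j>uxq^{2/r}$, and put $q'=\min\{1,qu^{r/2}\}$. The hypothesis at $q'$ gives $1-(1-q')^{n_u}\le1/8$. Hence $n_u=0$ if $q'=1$, and $n_uq'\le1$ otherwise. In either case
$$\Pr\big(\max_jI_j^q/w_j>uxq^{2/r}\big)\le qn_u\le u^{-r/2}.$$
As $r>2$, it follows that $E\max_jI_j^q/w_j\le Cxq^{2/r}$. Now (A2) proves (A10).

If $\kappa_r$ is unbounded, (A10) provides $x_n\to\infty$ and $q_n$ with $\Pr(\|I^{q_n}\|_w>x_nq_n^{2/r})>1/8$ along a subsequence. Use (A9) with $z_n^2=2/(x_nq_n^{2/r})$. Then $S$ is stochastically larger than $z_n^2\|I^{q_n}\|_w$, so $\Pr(S>2)>1/8$ infinitely often. This contradicts (A8). The law constructed has a finite $r$th moment, which covers (iv).

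*Necessity in (iii).* Keep the last design. Since $H$ is fast, $\Pr(Y_1>2^{t+1})\le\Pr(Y_1>2^t)/4$ for large $t$. Summing over dyadic intervals gives
$$E[Y_1;Y_1>x]\le Cx\Pr(Y_1>x)\quad\text{for large }x.\tag{A11}$$
Given $B>0$, choose $L$ with $B\,E[Y_1;Y_1>L]\le1$. Take symmetric errors with $\varepsilon_j^2=BY_j1\{Y_j>L\}+c_0$, where $c_0\in[0,1]$ makes the variance one. This law satisfies the tail condition with $b=B+1$.

We have $S\ge B(\|Y\|_w-L/h_n)$. As $B$ is arbitrary, (A8) shows that $\|Y\|_w\to0$ in probability. By independence, $\sum_j\Pr(Y_1>\eta w_j)\to0$ for every $\eta>0$. Since $w_j\ge h_n\to\infty$, (A11) yields
$$E\max_jY_j/w_j\le\eta+C\eta\sum_j\Pr(Y_1>\eta w_j)=\eta+o(1).$$
Then (A2) gives $K_H\to0$. □

**Proof of Theorem 2.3.** Here $w(m)=\|\mu-P_m\mu\|^2+|m|$. Let $m^*$ minimize $w$, and put
$$u_m=(P_{m^*}-P_m)\mu,\qquad U_m=\|P_m\varepsilon\|^2-|m| .$$
Then $u_m\in V_{m\cup m^*}$ and $\|u_m\|^2\le4w(m)$. We have $nL_n(m)=w(m)+U_m$. Up to a term not depending on $m$,
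$$nC_n(m)=w(m)-U_m+2u_m^T\varepsilon+(h_n-2)|m| .$$
It therefore suffices to prove that
$$\max_m\big(|U_m|+|u_m^T\varepsilon|\big)/w(m)\to0\quad\text{in probability.}\tag{A12}$$

Given $\tau\in(0,1)$, choose $L$ in (A7) so that the relevant norm of $\varepsilon_1''$ is at most $\tau$. Apply Proposition 2.1 to the design $(I-P_{m^*})G$, and use $|m^*|\le w(m)$. This gives
$$E\max_m\|P_{m\cup m^*}\varepsilon''\|^2/w(m)\le C\tau^2\tag{A13}$$
for large $n$, with $C$ independent of $n$ and $\tau$.

The standard deviation $\sigma'$ of $\varepsilon_1'$ satisfies $|\sigma'-1|\le\tau$. For bounded independent centred variables, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\big(\big|\|P_m\varepsilon'\|^2-\sigma'^2|m|\big|>x\big)\le2\exp\big(-c_L\min\{x^2/|m|,\ x\}\big).$$
Hoeffding's inequality gives $\Pr(|u_m^T\varepsilon'|>x)\le2\exp(-c_Lx^2/w(m))$. Take $x=\tau w(m)$ and sum over $m$. By (2.8), with probability tending to one both deviations are at most $\tau w(m)$ for all $m$.

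Now expand $\|P_m(\varepsilon'+\varepsilon'')\|^2$ and $u_m^T(\varepsilon'+\varepsilon'')$, and use the Cauchy–Schwarz inequality and (A13). On the event just described, the maximum in (A12) is bounded by a variable with mean at most $C\tau$. Letting $\tau\to0$ proves (A12).

For the last assertion, consider the weights defining $K_{(r)}$ and put $\rho=r/2$. We need the standard bound
$$\Pr(Y_1+\dots+Y_k>x)\le Ckx^{-\rho}\qquad(x\ge2kEY_1).\tag{A14}$$
To verify it, fix $0<\eta<\min\{1,\rho-1\}$ and truncate at $v=\eta x/(2\rho)$. Some term exceeds $v$ with probability at most $Ckx^{-\rho}$. The truncated sum has mean at most $x/2$ and variance $V\le Ckv^{1-\eta}$. By Bennett's inequality it exceeds $x$ with probability at most $(2eV/(xv))^{x/(2v)}\le Cx^{-\rho}$.

Take $\rho=s+1$. Since $|m|\le w(m)$, (A14) gives
$$\Pr(\|Y\|_w>u)\le Cu^{-s-1}\sum_mw(m)^{-s}\qquad(u\ge2EY_1).$$
Hence $K_{(2s+2)}=O(1)$. The first part of (2.8) follows because $w^se^{-cw}$ is bounded in $w>0$. □

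**Proof of the results in Subsection 2.4.** We use the weights $w(a)=|a|$. The finite-variance column follows from (2.3). Indeed, $w_j=j$ in the first row, $w_j=k$ in the next two, and $w_j=i$ for the $2^{i-1}$ nodes on level $i$ of the tree.

*Lower bounds.* For $H(x)=x^{\alpha/2}$ and every $q$,
$$\kappa_r\ge q^{-2/r}E\|I^q\|_w,\qquad K_H\ge c(\ln(e/q))^{2/\alpha}E\|I^q\|_w .$$
We have $E\|I^1\|_w=1$ and $E\|I^{1/d}\|_w\ge1/(2\max_jw_j)$. In the third row also $E\|I^{k/d}\|_w\ge1/2$. These give all the lower bounds.

*Upper bounds.* Recall that $\kappa_r\le eK_{(r)}$. For $H(x)=x^{\alpha/2}$, $Y_j$ is stochastically smaller than $C(1+|\zeta_j|^{4/\alpha})$, where the $\zeta_j$ are independent standard normal variables.

In the first row, $\|Y\|_w$ is the maximum of the sample means. These form a reversed martingale, so Doob's inequality bounds both $K_{(r)}$ and $K_H$ by a constant.

In the second row the maximum is attained at a single block. A union bound in (A14) gives $K_{(r)}\le C(1+d^{2/r}/k)$. The $\ell_{4/\alpha}$-norm of a block of $\zeta$ is 1-Lipschitz and has mean at most $Ck^{\alpha/4}$. Gaussian concentration and a union bound then give $K_H\le C(1+(\ln d)^{2/\alpha}/k)$.

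In the third row, $E\|Y\|_w\le x+(d/k)E(Y_1-x)_+$. Take $x=(d/k)^{2/r}$ for $K_{(r)}$ and $x=(2\ln(ed/k))^{2/\alpha}$ for $K_H$.

In the last row there are at most $4^l$ candidates of size $l$. Hence
$$\Pr(\|I^q\|_w\ge u)\le\min\Big\{1,\sum_{l\ge1}(8q^u)^l\Big\}\le16q^u .$$
Thus $E\|I^q\|_w\le\min\{1,\ 16/\ln(1/q),\ q\kappa_2\}$. Treating $q\le1/d$ and $q>1/d$ separately gives $\kappa_r\le Cd^{2/r}/\ln d$.

The same count and $\Pr(\chi_l^2>ul)\le2^{l/2}e^{-ul/4}$ show that $E\|(\zeta_j^2)\|_w^2\le C$. Moreover,
$$\|(|\zeta_j|^{4/\alpha})\|_w\le\|(\zeta_j^2)\|_w\max_j|\zeta_j|^{4/\alpha-2}.$$
The Cauchy–Schwarz inequality gives $K_H\le C(\ln d)^{2/\alpha-1}$. □

**Proof of Corollary 3.1.** Let $\Pi$ be a nonrandom projection of rank $k\to\infty$. In (A7), $\operatorname{Var}\|\Pi\varepsilon'\|^2=O(k)$ and $E\|\Pi\varepsilon''\|^2=k\operatorname{Var}\varepsilon_1''$. Hence $\|\Pi\varepsilon\|^2/k\to1$ in probability. Also $\mu^T\Pi\varepsilon=O_P(\|\Pi\mu\|)$. Therefore
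$$\|\Pi y\|^2/(k+\|\Pi\mu\|^2)\to1\quad\text{in probability.}\tag{A15}$$

For either criterion, the difference between its values at $m$ and $m_0$ has the sign of (A5) with $h_n$ replaced by a random $\hat h(m)$. For $GC_p$ we have $\hat h(m)=\lambda_n\hat\sigma^2$. For GIC,
$$\hat h(m)=\lambda_nRSS(m_0)\,\frac{1-e^{-x}}{x},\qquad x=\lambda_n(|m|-|m_0|)/n,$$
where the fraction equals $1$ at $x=0$. Apply (A15) with $\Pi=I-P$ and $\Pi=I-P_{m_0}$, respectively. In both cases $\max_m|\hat h(m)/h_n-1|\to0$ in probability.

For small $\eta>0$, assumption (2.7) and the conditions on the indices remain true with $(1\pm\eta)h_n$ in place of $h_n$. With probability tending to one, (A5) is then positive for all $m\ne m_0$ at both of these penalties. It is affine in the penalty, so it is positive at $\hat h(m)$ as well. This proves sufficiency.

For necessity, the unfavourable sequences have $\delta_n=0$, and the derivation of (A8) remains valid whenever $0\le\hat h(m)\le2h_n$. □
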